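# The level of nonmonotonicity needed by a filter SQP method

Claude

*Autonomous unpublished manuscript*

**Abstract** The nonmonotone filter of Shen, Leyffer and Fletcher admits a point that is dominated by at most $M$ entries. Their local convergence theorem asserts that any level $M\ge1$ overcomes the Maratos effect. We ask how large $M$ must be for the *first* full step to be accepted, and find that the theorem is false as stated: for every $M$, their method can reject all full steps on a nondegenerate problem with two variables and one inequality. We then give a method with one filter and no switching condition, flushing, backtracking or correction steps, whose level may grow as the steps shrink. It is globally convergent under the usual assumptions. Suppose that an accumulation point satisfies the strict Mangasarian–Fromovitz and second-order sufficient conditions, and that near it the Hessian approximations become exact and restoration steps become short. Then convergence is superlinear if the level reaches $\sqrt\chi$, where $\chi$ is an explicit curvature ratio. For this method the order $\sqrt\chi$ is sharp. Under these assumptions, every unbounded level guarantees superlinear convergence, and no bounded level does.

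**Keywords** Nonlinear optimization · Nonmonotone filter · Maratos effect · Local convergence

## 1 Introduction and background

This paper concerns the nonlinear program

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\le0,\ i\in\mathcal I,\tag{1.1}$$

with finite index sets and twice continuously differentiable functions. Its Lagrangian and constraint violation are

$$L(x,\lambda)=f(x)+\lambda^Tc(x),\qquad h(x)=\sum_{i\in\mathcal E}|c_i(x)|+\sum_{i\in\mathcal I}\max\{0,c_i(x)\}.$$

Fletcher and Leyffer [6] introduced filters to globalize sequential quadratic programming (SQP), and Fletcher et al. [7] proved global convergence. A filter can reject full SQP steps arbitrarily close to a solution [8], which is the Maratos effect [11]. Wächter and Biegler [18] avoid it by second-order correction (SOC) steps, and Ulbrich [17] by placing the Lagrangian in the filter.

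Nonmonotone remedies go back to an observation of Chamberlain et al. [4]: near a solution, two consecutive full steps reduce an exact penalty function. One accepted full step therefore clears the way for the later ones, but something must admit the first. The watchdog technique [4] takes it on trial and backtracks if necessary, and Gould et al. [9] do the same with a filter. Panier and Tits [12] and Bonnans et al. [3] use SOC steps to get started. Other methods relax the acceptance test by an explicit allowance [1, 15, 16, 19].

Shen, Leyffer and Fletcher [14] proposed to count. Their method, which we call the *two-filter method*, has a local filter that tolerates $M$ dominating entries. Its sufficient reduction test for full steps looks back over $M$ earlier iterates. When a full step fails, the local filter is flushed and the method backtracks to a monotone filter. Theorem 4.1 of [14] asserts superlinear convergence for every $M\ge1$.

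We ask what level is needed to admit the first full step, and we obtain three results.

1. No fixed level suffices for the two-filter method, so [14, Theorem 4.1] is false as stated. On a two-variable problem with multiplier $\Lambda$, and from a set of starting points with nonempty interior, the required level has order $\Lambda\ln\Lambda$ (Theorem 5.1).

2. Counting alone is nevertheless enough. We give a method whose only acceptance test is a count of dominating entries, and prove global convergence under the assumptions of [14] (Theorem 3.1). It converges superlinearly if its level reaches $\sqrt\chi$, where $\chi$ essentially compares the weighted curvature of the constraints with that of the Lagrangian (Theorem 4.1). Here we assume the strict Mangasarian–Fromovitz and second-order sufficient conditions, asymptotically exact Hessians, and short restoration steps near the solution. Linear independence and strict complementarity are not required.

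3. For this method the order $\sqrt\chi$ is sharp. Below that order, the worst linear convergence factor is $1-\Theta((M+1)/\chi)$ (Theorems 4.1 and 5.2).

The user need not know $\chi$, because the level may grow without bound, as slowly as desired, as the steps shrink.

Superlinear convergence without SOC steps is available by the other devices cited above. To our knowledge, the counterexample, the sufficiency of counting, and the threshold are new. The closest earlier example that we know is due to Yuan [20], who showed that a monotone trust-region method for nonsmooth problems can converge only linearly.

Section 2 states the method. Sections 3 and 4 treat its global and local convergence, and Sect. 5 contains the examples.

**Notation** Throughout, $\|\cdot\|$ is the $\ell_\infty$ norm, $f_k=f(x_k)$, and $a_+=\max\{a,0\}$. For $b_k\ge0$, we write $a_k=\mathcal O(b_k)$ if $|a_k|\le Cb_k$ for some $C$ and all large $k$. We write $a_k=o(b_k)$ if this holds for every $C>0$. Limits are taken along the subsequence under discussion.

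## 2 Definitions and algorithm statement

Let $\ell_k(d)=c(x_k)+\nabla c(x_k)^Td$. We call $d$ *linearly feasible* if $\ell_{k,i}(d)=0$ for $i\in\mathcal E$ and $\ell_{k,i}(d)\le0$ for $i\in\mathcal I$. Trial steps are solutions of

$$\mathrm{QP}(x_k,\rho)\qquad\begin{cases}\underset{d}{\text{minimize}}& q_k(d)=\nabla f(x_k)^Td+\frac12d^TB_kd\\ \text{subject to}& d\text{ linearly feasible},\quad\|d\|\le\rho,\end{cases}$$

where $B_k$ is symmetric. As in the global analyses of [7, 14], a solution means a global solution.

Fix $\beta,\gamma\in(0,1)$ and $\eta\in(0,1]$. A step $d$ from $x_k$ is represented by the pair $(\theta(d),f(x_k+d))$, where

$$\theta(d)=h(x_k+d)+\eta\|d\|^2.$$

The second term keeps the filter in force at feasible points, and it allows us to drop the switching and sufficient reduction conditions. Each iterate $x_j$ contributes an entry $(\theta_j,f_j)$ with $\theta_j>h(x_j)$. No entry is ever removed.

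**Definition 2.1** Entry $j$ *dominates* a pair $(\theta,\phi)$ if $\theta>\beta\theta_j$ and $\phi>f_j-\gamma\theta$.

**Definition 2.2** A *level function* is a nonincreasing map $\mathcal M:(0,\infty)\to\{0,1,2,\dots\}$. Its *limiting level* is $M^*=\lim_{\theta\downarrow0}\mathcal M(\theta)\le\infty$. A pair $(\theta,\phi)$ is *acceptable* at iteration $k$ if at most $\mathcal M(\theta)$ of the entries $0,\dots,k$ dominate it.

We apply the same terms to the step that a pair represents. The envelope in Definition 2.1 is that of Chin and Fletcher [5], and a constant $\mathcal M$ gives the counting rule of [14]. An unbounded choice is $\mathcal M(\theta)=\lceil\ln(1+1/\theta)\rceil$.

**Algorithm 2.1: One-filter SQP**

Choose $x_0$, $\theta_0>h(x_0)$, and $0<\rho^o\le\rho_{\max}<\infty$. For $k=0,1,\dots$, proceed as follows.

1. Choose $B_k$ and $\rho\in[\rho^o,\rho_{\max}]$.
2. If $\mathrm{QP}(x_k,\rho)$ is infeasible, call a restoration phase to find $x_{k+1}$ and $\theta_{k+1}$ such that $h(x_{k+1})<\theta_{k+1}\le\theta_k$ and $(\theta_{k+1},f_{k+1})$ is acceptable. End the iteration.
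3. Let $d$ solve $\mathrm{QP}(x_k,\rho)$. If $d=0$, stop.
4. If $d$ is not acceptable, set $\rho=\|d\|/2$ and go to Step 2.
5. Set $d_k=d$, $\rho_k=\rho$, $x_{k+1}=x_k+d$ and $\theta_{k+1}=\theta(d)$.

An iteration that ends in Step 5 is a *QP iteration*. We leave the restoration phase unspecified. It can terminate as soon as it finds a point with $h<\beta\min_{j\le k}\theta_j$.

## 3 Global convergence analysis

We use the assumptions of [14].

**Global Convergence Assumptions**

- A1 The iterates lie in a compact set.
- A2 The functions $f$ and $c$ are twice continuously differentiable on $\mathbb R^n$.
- A3 The matrices $B_k$ are bounded.
- A4 Every feasible accumulation point satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ).

By A1–A3 and Taylor's theorem, there is $C_1>0$ such that every linearly feasible $d$ with $\|d\|\le\rho_{\max}$ satisfies

$$\theta(d)\le C_1\|d\|^2,\qquad f(x_k+d)+\gamma\theta(d)\le f_k+q_k(d)+C_1\|d\|^2.\tag{3.1}$$

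Since every $\theta_j$ is positive, a sufficiently short step is dominated by no entry. The loop in Steps 2–4 is therefore finite. In the lemmas we assume that the algorithm generates an infinite sequence.

**Lemma 3.1** *Let $0<\underline\rho\le\rho^o$. Suppose that $\mathrm{QP}(x_k,\underline\rho)$ is feasible and that all nonzero solutions of $\mathrm{QP}(x_k,\rho)$ with $\rho\in[\underline\rho,2\underline\rho]$ are acceptable. Then $k$ is a QP iteration and $\rho_k\ge\underline\rho$.*

*Proof* Suppose that the current radius is at least $\underline\rho$, as it is in Step 1. Then the QP has a solution $d$. If $\|d\|\le2\underline\rho$, then $d$ also solves the QP with radius $\max\{\|d\|,\underline\rho\}$ and is accepted. Hence a rejection leaves a radius $\|d\|/2>\underline\rho$. □

The next lemma adapts [14, Lemma 3.1].

**Lemma 3.2** *Let A1–A3 hold. Then $\theta_k\to0$. In particular, $h(x_k)\to0$, and $d_k\to0$ along QP iterations.*

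*Proof* The pairs $(\theta_k,f_k)$ are bounded. If the claim fails, a subsequence converges to some $(\bar\theta,\bar f)$ with $\bar\theta>0$. After finitely many terms are dropped, each term of this subsequence dominates all later ones, and all terms have $\theta_k\ge\bar\theta/2$. Thus some accepted pair is dominated by more than $\mathcal M(\bar\theta/2)\ge\mathcal M(\theta_k)$ earlier entries, a contradiction. □

We quote the following property of the subproblem from [7, Lemma 5]; see also [14, Lemma 3.3].

**Lemma 3.3** *Let A1–A3 hold, and let $\bar x$ be a feasible point that satisfies MFCQ but is not a KKT point. There are a neighborhood $\mathcal N$ of $\bar x$ and constants $\epsilon,\nu,\bar\rho>0$ such that, if $x_k\in\mathcal N$ and $\nu h(x_k)\le\rho\le\bar\rho$, then $\mathrm{QP}(x_k,\rho)$ is feasible and its solutions satisfy $q_k(d)\le-\epsilon\rho$.*

We may take $\bar\rho\le\min\{\rho^o,\epsilon/(2C_1)\}$. By (3.1), these solutions then satisfy

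$$f(x_k+d)+\gamma\theta(d)\le f_k-\tfrac12\epsilon\rho.\tag{3.2}$$

**Lemma 3.4** *In the setting of Lemma 3.3, let $x_k\to\bar x$ along a subsequence. Then every large $k$ in the subsequence is a QP iteration with $f_{k+1}\le f_k-\frac12\epsilon\rho_k$.*

*Proof* Put $\underline\rho=\frac12\sqrt{\theta_k/C_1}$. For large $k$, Lemma 3.2 gives $\nu h(x_k)\le\nu\theta_k\le\underline\rho\le\bar\rho/2$. Let $d$ solve the QP with a radius in $[\underline\rho,2\underline\rho]$. Then $\theta(d)\le\theta_k$, and (3.2) holds.

An entry $j$ that dominates $d$ therefore has $\beta\theta_j<\theta_k$ and $f_j<f_k$. Hence $j<k$, and entry $j$ dominates $(\theta_k,f_k)$. That pair was accepted, so there are at most $\mathcal M(\theta_k)\le\mathcal M(\theta(d))$ such entries. By Lemma 3.1, $k$ is a QP iteration with $\rho_k\ge\underline\rho$.

If $\rho_k>\bar\rho$, then $q_k(d_k)\le-\epsilon\bar\rho$. This is impossible for large $k$ because $d_k\to0$. Thus (3.2) applies to $d_k$. □

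**Theorem 3.1** *Let A1–A4 hold, and let $\mathcal M$ be any level function. Then one of the following occurs.*

(i) *A restoration phase fails to terminate.*

(ii) *The algorithm stops at a KKT point.*

(iii) *The sequence is infinite, all its accumulation points are feasible, and at least one is a KKT point.*

*Proof* If $d=0$ solves the QP, its optimality conditions are the KKT conditions of (1.1). Suppose now that the sequence is infinite. Its accumulation points are feasible by Lemma 3.2. Assume that none is a KKT point. By compactness and Lemma 3.4, there is $K\ge1$ such that $f_{k+1}<f_k$ for all $k\ge K$.

Take a subsequence converging to some $\bar x$, with the constants of Lemma 3.3. Fix $\underline\rho\in(0,\bar\rho/2]$ such that $4C_1\underline\rho^2\le\beta\min_{j<K}\theta_j$. For large $k$ in the subsequence, consider a solution with radius in $[\underline\rho,2\underline\rho]$. By (3.1) no entry $j<K$ dominates it, and by (3.2) no entry $j\ge K$ does.

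Lemmas 3.1 and 3.4 now give $f_{k+1}\le f_k-\frac12\epsilon\underline\rho$ infinitely often. This contradicts the boundedness of $\{f_k\}$. □

## 4 Local convergence analysis

Let $x^*$ be an accumulation point of an infinite sequence of iterates, and let it be a KKT point with multiplier $\lambda^*$. Write $f^*=f(x^*)$ and $W=\nabla^2_{xx}L(x^*,\lambda^*)$. Split the active set $\mathcal A$ into

$$\mathcal A_+=\mathcal E\cup\{i\in\mathcal I\mid\lambda_i^*>0\},\qquad\mathcal A_0=\{i\in\mathcal I\mid c_i(x^*)=\lambda_i^*=0\}.$$

**Local Convergence Assumptions**

- A5 The strict MFCQ and the second-order sufficient condition hold at $x^*$:
  1. The gradients $\nabla c_i(x^*)$, $i\in\mathcal A_+$, are linearly independent. Some $z$ satisfies $\nabla c_i(x^*)^Tz=0$ on $\mathcal A_+$ and $\nabla c_i(x^*)^Tz<0$ on $\mathcal A_0$.
  2. There is $\kappa>0$ such that $w^TWw\ge\kappa\|w\|^2$ for all $w$ in the cone $\mathcal C$ defined by $\nabla c_i(x^*)^Tw=0$ on $\mathcal A_+$ and $\nabla c_i(x^*)^Tw\le0$ on $\mathcal A_0$.
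- A6 Along every subsequence with $x_k\to x^*$, we have $B_k\to W$, and the restoration steps $x_{k+1}-x_k$, if any, tend to zero.

Assumption A5 implies that $\lambda^*$ is unique and that MFCQ holds at all feasible points near $x^*$. The first part of A6 holds for exact Hessians with multiplier estimates that tend to $\lambda^*$.

We define the *curvature ratio*

$$\chi=\frac{\|\lambda^*\|\,\Gamma+(\gamma+\|\lambda^*\|/\beta)(\Gamma+2\eta)}{\kappa},\qquad\Gamma=\max_{\|w\|=1}\sum_{i\in\mathcal A}|w^T\nabla^2c_i(x^*)w|.\tag{4.1}$$

For $\beta$ near one and small $\gamma$ and $\eta$, it is close to $2\|\lambda^*\|\Gamma/\kappa$.

The proof uses a potential that the algorithm never evaluates. With $u=x-x^*$, let

$$r(x)=\sum_{i\in\mathcal A_+}|c_i(x)|+\sum_{i\in\mathcal A_0}c_i(x)_+,\qquad P(x)=\tfrac12u^TWu+r(x)^{3/2}.$$

We show that $P$ eventually decreases geometrically, and that a step can be dominated only by entries whose potential is not much larger than the current one. This limits the number of dominating entries.

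**Lemma 4.1** *Let A2 and A5 hold, and put $\psi=\|\lambda^*\|+1$. There is $\mu>0$ such that, as $x\to x^*$,*

$$P(x)\ge(1-o(1))\left(\tfrac12\kappa\|u\|^2+r(x)^{3/2}\right),\tag{4.2}$$

$$f(x)-f^*+\|\lambda^*\|h(x)\ge\tfrac12u^TWu-o(\|u\|^2),\tag{4.3}$$

$$f(x)-f^*+\psi h(x)\ge\mu\left(\|u\|^2+r(x)\right).\tag{4.4}$$

*Proof* Write $r=r(x)$. By Hoffman's theorem [10], the distance from $u$ to $\mathcal C$ is at most a constant times the violation of the linear conditions that define $\mathcal C$. A nearest point $w\in\mathcal C$ thus satisfies $\|u-w\|=\mathcal O(r+\|u\|^2)$, and also $\|w\|\le2\|u\|$. Hence

$$u^TWu\ge\kappa\|u\|^2-\mathcal O(\|u\|r+\|u\|^3).$$

Since $\|u\|r\le r^{1/4}(\|u\|^2+r^{3/2})$, we obtain (4.2).

Expanding the Lagrangian gives

$$f(x)-f^*=\tfrac12u^TWu-\lambda^{*T}c(x)+o(\|u\|^2).$$

Now (4.3) follows from $\lambda^{*T}c(x)\le\|\lambda^*\|h(x)$. A termwise comparison gives $\psi h(x)-\lambda^{*T}c(x)\ge\mu_0r$, where $\mu_0>0$ is the least of $1$ and the positive inequality multipliers. The left side of (4.4) is therefore at least $P(x)-r^{3/2}+\mu_0r-o(\|u\|^2)$, and (4.2) yields (4.4). □

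For the rest of this section, A1–A3, A5 and A6 are in force.

**Lemma 4.2** *The whole sequence $\{x_k\}$ converges to $x^*$.*

*Proof* We first recall why $x^*$ is an isolated KKT point, a fact due to Robinson [13]. Suppose that KKT points $x\ne x^*$ tend to $x^*$. Their multipliers $\lambda$ are bounded by MFCQ, so they tend to $\lambda^*$. Eventually $r(x)=0$ and $\lambda^Tc(x)=\lambda^{*T}c(x)=0$. Since $\nabla c_i(x)^Tu=c_i(x)+\mathcal O(\|u\|^2)$ on $\mathcal A$, we obtain

$$0=\nabla_xL(x,\lambda)^Tu=u^TWu+o(\|u\|^2),$$

contrary to (4.2).

Let $R>0$ be so small that, on the ball $\|u\|\le R$, inequality (4.4) holds, all feasible points satisfy MFCQ, and $x^*$ is the only KKT point. Put

$$U=\{x\mid\|u\|<R,\ f(x)<f^*+\tfrac12\mu R^2\}.$$

Suppose that $x_k\in U$ and $x_{k+1}\notin U$ along a subsequence with $x_k\to\bar x$. Then $\bar x$ is feasible, and (4.4) gives $\|\bar x-x^*\|<R$.

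If $\bar x=x^*$, then $x_{k+1}\to x^*$ by Lemma 3.2 and A6. If $\bar x\ne x^*$, then $f_{k+1}<f_k$ and $x_{k+1}\to\bar x$ by Lemmas 3.4 and 3.2. In both cases $x_{k+1}\in U$ for large $k$, a contradiction. The iterates visit $U$ infinitely often, so they eventually remain there. Since $R$ is arbitrarily small, the claim follows. □

Write $u_k=x_k-x^*$, $P_k=P(x_k)$ and $V_k(d)=f_k+q_k(d)-f^*$. We have the identity

$$f_k+\nabla f(x_k)^Td=L(x_k,\lambda^*)+\nabla_xL(x_k,\lambda^*)^Td-\lambda^{*T}\ell_k(d).$$

Expanding about $x^*$ and using $B_k\to W$, we obtain, uniformly in $d$,

$$V_k(d)=\tfrac12(u_k+d)^TW(u_k+d)-\lambda^{*T}\ell_k(d)+o(\|u_k\|^2+\|d\|^2).\tag{4.5}$$

The next lemma locates the entries that can dominate a step.

**Lemma 4.3** *Along a subsequence, let $d=d(k)\to0$ be linearly feasible steps. Let $0\le\varepsilon_k\to0$ satisfy $\|u_k\|=\mathcal O(\varepsilon_k)$ and $V_k(d)\le\mathcal O(\varepsilon_k^2)$. Then*

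$$\|d\|=\mathcal O(\varepsilon_k),\qquad P(x_k+d)\le V_k(d)+o(\varepsilon_k^2).\tag{4.6}$$

*If entry $j=j(k)$ dominates $d$, then $j\to\infty$ and*

$$P_j\le V_k(d)+\tfrac12\kappa\chi\|d\|^2+o(\varepsilon_k^2).\tag{4.7}$$

*Proof* Let $\hat x=x_k+d$ and $\omega=\varepsilon_k^2+\|d\|^2$. The constraints outside $\mathcal A$ hold at $\hat x$ for large $k$. Taylor's theorem and $B_k\to W$ therefore give

$$\begin{aligned}f(\hat x)-f^*&\le V_k(d)+\left(\tfrac12\|\lambda^*\|\Gamma+o(1)\right)\|d\|^2,\\ \theta(d)&\le\left(\tfrac12\Gamma+\eta+o(1)\right)\|d\|^2.\end{aligned}\tag{4.8}$$

By (4.4), $r(\hat x)=\mathcal O(\omega)$, so $r(\hat x)^{3/2}=o(\omega)$. Since $\lambda^{*T}\ell_k(d)\le0$, equation (4.5) gives $P(\hat x)\le V_k(d)+o(\omega)$. By (4.2),

$$\|u_k+d\|^2\le\mathcal O(\varepsilon_k^2)+o(\|d\|^2).$$

This implies $\|d\|=\mathcal O(\varepsilon_k)$ and proves (4.6).

A dominating entry satisfies

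$$h(x_j)<\theta_j<\theta(d)/\beta,\qquad f_j<f(\hat x)+\gamma\theta(d).$$

Every $\theta_j$ is positive and $\theta(d)\to0$, so $j\to\infty$ and $x_j\to x^*$. By (4.4) and (4.8), $\|u_j\|^2+r(x_j)=\mathcal O(\varepsilon_k^2)$. Thus $r(x_j)^{3/2}=o(\varepsilon_k^2)$, and (4.3) gives

$$P_j\le f_j-f^*+\|\lambda^*\|h(x_j)+o(\varepsilon_k^2)\le f(\hat x)-f^*+\left(\gamma+\frac{\|\lambda^*\|}{\beta}\right)\theta(d)+o(\varepsilon_k^2).$$

Substituting (4.8) and using (4.1) proves (4.7). □

It follows that $x_k\ne x^*$ for large $k$. Indeed, if $x_k=x^*$, then $k$ is a QP iteration with $V_k(d_k)\le V_k(0)=0$. If this happened infinitely often, (4.6) with $\varepsilon_k=0$ would give $d_k=0$, which Step 3 excludes.

Hence there is $K_0$ such that $P_k>0$ for $k\ge K_0$. Define $\delta_k>0$ by $P_k=\frac12\kappa\delta_k^2$. By (4.2),

$$\|u_k\|\le(1+o(1))\delta_k,\qquad r(x_k)=\mathcal O(\delta_k^{4/3})=o(\delta_k).\tag{4.9}$$

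**Lemma 4.4** *Fix $\alpha>0$. For large $k$ and every $\rho\ge\alpha\delta_k$, $\mathrm{QP}(x_k,\rho)$ is feasible and its solutions satisfy*

$$V_k(d)\le\left((1-\alpha)_+^2+o(1)\right)P_k.\tag{4.10}$$

*For large $k$ and every $\rho\ge2\|u_k\|$, it is feasible and its solutions satisfy $V_k(d)\le o(\|u_k\|^2)$.*

*Proof* For large $k$ and any vector $v$, the system

$$\nabla c_i(x_k)^Tp=v_i,\ i\in\mathcal A_+,\qquad\nabla c_i(x_k)^Tp\le v_i,\ i\in\mathcal A_0,$$

has a solution with $\|p\|=\mathcal O(\|v\|)$. To obtain one, take the least-norm solution of the equations and add a suitable multiple of the projection of $z$ onto their null space.

Fix $b\in[0,1]$. For $i\in\mathcal A$ we have $\ell_{k,i}(-bu_k)=(1-b)c_i(x_k)+\mathcal O(\|u_k\|^2)$. Hence there is a step

$$d^b=-bu_k+p,\qquad\|p\|=\mathcal O\left((1-b)r(x_k)+\|u_k\|^2\right),$$

with $\ell_{k,i}(d^b)=0$ on $\mathcal A_+$ and $\ell_{k,i}(d^b)\le0$ on $\mathcal A_0$. It is linearly feasible for large $k$, and $\lambda^{*T}\ell_k(d^b)=0$.

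By (4.9), $\|p\|=o(\delta_k)$. Using (4.5) and $\frac12u_k^TWu_k\le P_k$, we obtain

$$\|d^b\|\le(b+o(1))\delta_k,\qquad V_k(d^b)\le\left((1-b)^2+o(1)\right)P_k.$$

For $b<\alpha$ this step eventually lies in the trust region. Letting $b\uparrow\min\{\alpha,1\}$ proves (4.10). For $b=1$ we have $\|p\|=\mathcal O(\|u_k\|^2)$, and (4.5) gives the second claim. □

**Lemma 4.5** *Let $\alpha_0=1/(4\chi+1)$. Every sufficiently large $k$ is a QP iteration with $\rho_k\ge\alpha_0\delta_k$ and $P_{k+1}<P_k$.*

*Proof* Call $k\ge K_0$ a *record* if $P_k\le P_j$ for $K_0\le j\le k$. Since $0<P_k\to0$, there are infinitely many records.

Suppose that, at infinitely many records, a QP solution with radius in $[\alpha_0\delta_k,2\alpha_0\delta_k]$ is dominated by some entry $j$. Apply Lemmas 4.3 and 4.4 with $\varepsilon_k=\delta_k$. Eventually $j\ge K_0$, and

$$P_k\le P_j\le\left((1-\alpha_0)^2+4\chi\alpha_0^2+o(1)\right)P_k=(1-\alpha_0+o(1))P_k.$$

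This is impossible. By Lemma 3.1, every large record is a QP iteration with $\rho_k\ge\alpha_0\delta_k$.

Since $d_k\to0$, inequalities (4.6) and (4.10) give $P_{k+1}<P_k$ at every large record. Then $k+1$ is also a record, and the claim follows by induction. □

We can now prove the main result.

**Theorem 4.1** *Let A1–A3, A5 and A6 hold. Then $x_k\to x^*$, the restoration phase is called only finitely often, and at least one of the following holds.*

(i) *The trust region is inactive at $d_k$ for all large $k$, and $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$.*

(ii) *The limiting level satisfies $M^*<\sqrt\chi$, and*

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le1-\frac{M^*+2}{2(\chi+1)}.$$

*In particular, convergence is q-superlinear whenever $M^*\ge\sqrt\chi$.*

*Proof* The first two assertions follow from Lemmas 4.2 and 4.5.

Suppose first that $\liminf\rho_k>0$. The trust region is eventually inactive because $d_k\to0$. Lemma 4.4 gives $V_k(d_k)\le o(\|u_k\|^2)$, and (4.6) with $\varepsilon_k=\|u_k\|$ gives $P_{k+1}=o(\|u_k\|^2)$. Together with (4.2), this proves (i).

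Suppose now that $\liminf\rho_k=0$, and put

$$\alpha=\liminf_{k\to\infty}\rho_k/\delta_k\ge\alpha_0.$$

Whenever $\rho_k<\rho^o$, a step was rejected at iteration $k$, and the last such step has length $2\rho_k$. Along a subsequence with $\rho_k\to0$, apply (4.10) with $\alpha_0$, and then (4.6), to this step. We obtain $2\rho_k=\mathcal O(\delta_k)$, so $\alpha<\infty$. Applying the same inequalities to $d_k$, with any constant smaller than $\alpha$, gives

$$\limsup_{k\to\infty}P_{k+1}/P_k\le(1-\alpha)_+^2.\tag{4.11}$$

Put $a=2\alpha$, and take a subsequence with $\rho_k/\delta_k\to\alpha$. Along it $\rho_k\to0$, and the last rejected step $d$ has $\|d\|=(a+o(1))\delta_k$. This step solves a QP with radius at least $\|d\|$. Lemma 4.4, used with any constant smaller than $a$, gives

$$V_k(d)\le\left((1-a)_+^2+o(1)\right)P_k.$$

If $a>1$, then (4.6) and (4.2) give $\|u_k+d\|=o(\delta_k)$. By (4.9) we would have $\|d\|\le(1+o(1))\delta_k$, a contradiction. Thus $0<a\le1$.

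Let $N$ be any integer with $0\le N\le M^*$. Since $\theta(d)\to0$, eventually $\mathcal M(\theta(d))\ge N$. The step was rejected, so at least $N+1$ entries dominate it. The oldest of them has an index $j\le k-N$, and $j\to\infty$ by Lemma 4.3. Lemma 4.5 and (4.11) give

$$P_j\ge P_{k-N}\ge\left((1-a/2)^{-2N}-o(1)\right)P_k.$$

On the other hand, (4.7) gives $P_j\le((1-a)^2+\chi a^2+o(1))P_k$. Consequently,

$$e^{Na}\le(1-a/2)^{-2N}\le(1-a)^2+\chi a^2.\tag{4.12}$$

For $s\ge0$ we have $e^s\ge1+s^2+s(1-s/2+s^2/6)\ge1+s^2$. Since $(1-a)^2<1$, inequality (4.12) implies $N^2<\chi$. This holds for every integer $N$ between $0$ and $M^*$, so $M^*<\sqrt\chi$.

Finally, take $N=M^*$ and use $e^s\ge1+s$ in (4.12). This gives $a\ge(M^*+2)/(\chi+1)$. The rate in (ii) follows from (4.11) and (4.9). □

In case (i), the accepted steps are eventually those of the SQP iteration without a trust region. Its local theory under A5 is due to Bonnans [2].

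## 5 Examples

Both lower bounds use a variant of the classical Maratos example (see [8]) in which the constraint is a reverse convex inequality. With $x=(t,y)$, $s=y+t^2$ and $\Lambda>0$, consider

$$\text{minimize}\ f=\tfrac12t^2+\Lambda s\quad\text{subject to}\quad-s\le0.\tag{5.1}$$

The unique solution is $x^*=0$, with $\lambda^*=\Lambda$ and $W=\operatorname{diag}(1,0)$. Linear independence, strict complementarity and second-order sufficiency all hold, and we have $\kappa=1$ and $\Gamma=2$. For $\Lambda\ge4$, definition (4.1) gives

$$4\Lambda\le\chi\le7\Lambda/\beta.\tag{5.2}$$

**Lemma 5.1** *Let $0<t<\frac12$, $0\le s\le t^2$ and $t<a\le1$. Suppose either that $B=W$ and $\rho=at$, or that $B=\operatorname{diag}(1/a,0)$ and $\rho\ge at$. Then $\|x\|=t$, and $\mathrm{QP}(x,\rho)$ has the unique solution*

$$d(a)=(-at,\ 2at^2-s),\qquad\|d(a)\|=at,$$

*with multiplier $\Lambda$. The trial point is feasible, and its values are*

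$$\hat t=(1-a)t,\qquad\hat s=a^2t^2,\qquad\hat f=\left(\tfrac12(1-a)^2+\Lambda a^2\right)t^2.\tag{5.3}$$

*Proof* We have $|y|\le t^2$, so $\|x\|=t$. The linearized constraint is $v:=s+2td_1+d_2\ge0$, and

$$q(d)=td_1+\tfrac12B_{11}d_1^2+\Lambda(v-s).$$

Over $|d_1|\le\rho$ and $v\ge0$, the unique minimizer has $d_1=-at$ and $v=0$. It satisfies $|d_2|\le\max\{2at^2,s\}<at$. The bound on $d_2$ is therefore inactive, and stationarity in $d_2$ gives the multiplier. Substitution gives (5.3). □

We first apply the two-filter method [14, Algorithm 2.1], which simplifies when all iterates and trial points are feasible. Neither of its filters rejects a feasible point, and both switching conditions reduce to $\Delta q:=-q_k(d)>0$.

Each iteration starts with $\rho\ge\rho^o$. A step with $\|d\|<\rho$ and $\Delta q>0$ is accepted if and only if

$$\max_{0\le j\le\min\{M,k\}}f_{k-j}-f(x_k+d)\ge\sigma\min\{\Delta q,\ \xi\|d\|^2\},\tag{5.4}$$

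where $\sigma\in(0,1)$ and $\xi>0$. If the first step of a local phase fails this test, the method remains at $x_k$ and sets $\rho=\|d\|/2$. While the steps lie on the trust-region boundary and have $\Delta q>0$, it then halves $\rho$ until

$$f_k-f(x_k+d)\ge\sigma\Delta q.\tag{5.5}$$

**Theorem 5.1** *Let $\Lambda\ge8/\sigma^2$, and put*

$$\underline a=\frac{1-\sigma}{2(\Lambda+1)},\qquad\bar a=\frac2{\sigma\Lambda}.$$

*Apply the two-filter method to (5.1) with exact Hessians and initial multiplier $\Lambda$, from any point with $0<t_0<\min\{\underline a,\rho^o\}$ and $0\le s_0\le\bar a^2t_0^2$.*

(i) *If $M\le\frac3{16}\sigma\Lambda\ln(2\Lambda/3)$, then every full step is rejected, and for all $k$,*

$$1-\bar a\le\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\le1-\underline a.$$

(ii) *If $M\ge(\Lambda+1)\ln(2\Lambda+3)/(1-\sigma)$, then a full step is accepted at some iteration $k\le M$.*

*Proof* We have $\bar a\le\sigma/4$, $(1-\bar a)^2\ge1-\sigma/2$ and $\Lambda\bar a^2\le\frac12$. We claim that, until a full step is accepted,

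$$B_k=W,\qquad0<t_k\le t_0,\qquad0\le s_k\le\frac{\bar a^2t_k^2}{1-\sigma/2}.\tag{5.6}$$

These relations hold for $k=0$. They imply $\Lambda s_k\le t_k^2$, and hence $f_k\le\frac32t_k^2$.

Suppose that (5.6) holds and that the full step $d(1)$ is rejected. The method then tries $d(a)$ for $a=\frac12,\frac14,\dots$. For these steps,

$$\Delta q=\Lambda s_k+(a-\tfrac12a^2)t_k^2>0,\qquad f_k-\hat f=\Delta q-\Lambda a^2t_k^2.$$

Thus (5.5) is equivalent to $\Lambda a^2t_k^2\le(1-\sigma)\Delta q$. If $a\le2\underline a$, this holds because $\Lambda a^2\le(1-\sigma)a-a^2$. If $a>\bar a$, it fails, because $1-\sigma\le(1-\sigma/2)^2$ gives

$$(1-\sigma)\Delta q/t_k^2\le(1-\sigma/2)\Lambda a^2+a<\Lambda a^2.$$

Halving therefore stops at some $a_k\in(\underline a,\bar a]$. Every value tried exceeds $t_k$, so Lemma 5.1 applies throughout. By that lemma, $t_{k+1}=(1-a_k)t_k$ and (5.6) holds at $k+1$. This proves the claim.

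The full step has $\hat f=\Lambda t_k^2$ and $\Delta q=f_k>0$. Under the hypothesis of (i), the bound $-\ln(1-\bar a)\le\frac43\bar a$ gives

$$\max_{0\le j\le\min\{M,k\}}f_{k-j}\le\tfrac32(1-\bar a)^{-2M}t_k^2\le\tfrac32\exp\left(\frac{16M}{3\sigma\Lambda}\right)t_k^2\le\Lambda t_k^2.$$

Thus (5.4) fails, and (i) follows by induction.

For (ii), suppose that the full steps at iterations $0,\dots,M-1$ are rejected. Then

$$f_0\ge\tfrac12t_0^2\ge\tfrac12e^{2M\underline a}t_M^2\ge(\Lambda+\tfrac32)t_M^2\ge\Lambda t_M^2+f_M.$$

Hence (5.4) holds at $k=M$. □

For every $M$ and $\sigma$, part (i) applies once $\Lambda$ is large. For $M\ge1$ these runs satisfy all the assumptions of [14], so they contradict Theorem 4.1 there. For instance, take $\sigma=0.1$, the value used in the experiments of [14], and $\Lambda=800$. Then every level $M\le94$ fails, and the error falls by at most 2.5% per iteration.

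The gap in [14] is the choice of the index $K_3$ before Lemma 4.8, which presupposes an accepted full step near $x^*$. Lemma 4.6 there verifies (5.4) only when the preceding step was full. Waiving (5.4) at the start of each local phase, in the manner of a watchdog, would remove our example. The example relies on an inequality, and we make no claim about the two-filter method for problems with equalities only.

We now show that Theorem 4.1 is sharp.

**Theorem 5.2** *Let $\mathcal M$ have a finite limiting level $M$, and let $\Lambda\ge8(M+2)^2$. Let $\alpha$ be the integer power of two with*

$$\frac{M+2}{\Lambda}\le\alpha<\frac{2(M+2)}{\Lambda}.$$

*Apply Algorithm 2.1 to (5.1), with $B_k=\operatorname{diag}(1/\alpha,0)$ for $k\le M$ and $B_k=W$ for $k>M$. Start from any point with $0<t_0<\min\{\alpha,\rho^o\}$ and $\alpha^2t_0^2\le s_0\le t_0^2$. Then A1–A6 hold, and*

$$\|x_{k+1}-x^*\|=(1-\alpha)\|x_k-x^*\|\quad\text{for all }k.$$

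*Proof* Note that $4(M+2)\alpha\le1$. We show by induction that every iteration accepts $d(\alpha)$ and decreases $f$. If this holds before iteration $k$, then $\alpha^2t_k^2\le s_k\le t_k^2$. By (5.3), the step $d(\alpha)$ satisfies

$$f_k-\hat f\ge(\alpha-\tfrac12\alpha^2)t_k^2\ge\gamma\eta\alpha^2t_k^2=\gamma\theta(d(\alpha)).$$

Since $f_j\ge f_k$ for $j\le k$, no entry dominates it. For $k\le M$ it is the first trial step.

For $k>M$, the trial steps are $d(1),d(\frac12),\dots$, and we must show that those with $a\ge2\alpha$ are rejected. Let $k-M\le j\le k$. Then

$$t_{j-1}^2\le(1-\alpha)^{-2(M+1)}t_k^2\le\left(1+4(M+1)\alpha\right)t_k^2\le2t_k^2.$$

It follows that $\theta_j=\eta\alpha^2t_{j-1}^2<\eta a^2t_k^2=\theta(d(a))$. Moreover,

$$\begin{aligned}f_j\le(\tfrac12+\Lambda\alpha^2)t_{j-1}^2&\le\left(\tfrac12+2(M+1)\alpha+2\Lambda\alpha^2\right)t_k^2\\ &\le\left(\tfrac12-2\alpha+4\Lambda\alpha^2\right)t_k^2\le\left(\tfrac12-a+\Lambda a^2\right)t_k^2\le\hat f.\end{aligned}$$

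The third inequality uses $\Lambda\alpha\ge M+2$. The fourth holds because $\Lambda a^2-a$ increases for $a\ge2\alpha$. Thus $M+1$ entries dominate $d(a)$, and it is rejected. The sequence is therefore as claimed, and A1–A6 follow. □

The first $M+1$ matrices serve only to fill the filter, and the same run can be produced with exact Hessians throughout. For a fixed starting point, add to $f$ a smooth function $\varphi(t)$ supported in $(t_{M+1},\infty)$, with $\varphi=\varphi'=0$ and $\varphi''=1/\alpha-1$ at $t_0,\dots,t_M$. The prescribed $B_k$ are then exact Hessians, and the problem is unchanged near $x^*$.

By (5.2), the choice $\Lambda=8(M+2)^2$ gives only linear convergence although $M+2\ge\frac18\sqrt{\beta\chi}$. For every admissible $\Lambda$, the convergence factor exceeds $1-14(M+2)/(\beta\chi)$. For fixed $\beta$, the threshold and the linear rate in Theorem 4.1 are thus of the right order. Theorems 4.1 and 5.2 also give the following characterization.

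**Corollary 5.1** *Algorithm 2.1 converges q-superlinearly on every run that satisfies A1–A6 if and only if its level function is unbounded.*

## 6 Conclusion and discussion

The level needed to admit a first full step depends on the problem. On the runs of Theorem 5.1, the two-filter method needs a level of order $\Lambda\ln\Lambda$, whereas order $\sqrt\Lambda$ suffices for Algorithm 2.1 on the same problem. The difference is that Algorithm 2.1 also applies the count to shortened steps, which lets them lengthen. A level that grows as the steps shrink removes the dependence on the problem and preserves global convergence.

The analysis has limits. It uses global QP solutions, resets the radius at each iteration, and keeps all filter entries. The local result assumes $B_k\to W$, which is stronger than the Dennis–Moré condition. The lower bounds concern the stated rules for reducing the radius. We have not tested the method numerically, and the choice of a level function in practice remains open.
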